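# Minimax Regret for Reinforcement Learning with f-Divergence Regularization: From log K for KL to K^{1/3} for χ²

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online RL in which the learner pays an $f$-divergence between its trajectory distribution and that of a reference policy. Logarithmic regret is known for KL and, in one-step problems, for divergences whose derivative blows up at zero. These results cover neither χ² nor stochastic multi-step problems beyond KL. We treat every $f$ with concave $1/f''$, a family that contains KL, χ², their mixtures and the power divergences between them. Although optimal policies depend on the history, they are Markov once the state includes the running likelihood ratio. In this augmented MDP, we reduce regret to a sum of squared Bellman residuals, which gives fast rates with general model classes. For tabular MDPs, we give a polynomial-time algorithm and a lower bound that matches its leading term up to logarithms. For χ² with weight $\beta$, the minimax regret over $K$ episodes is $\widetilde\Theta((SA)^{2/3}(K/\beta)^{1/3})$ for large $K$, so logarithmic regret is impossible. For KL, the same algorithm has regret $\widetilde O(SA/\beta+HS^2A)$.

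## 1 Introduction

Reinforcement learning (RL) is often used to improve a reference policy without moving far from it. The usual penalty is the KL divergence, but other $f$-divergences are used as well (C. Wang et al., 2024). The χ² divergence is of particular interest because it protects against reward overoptimization in ways that KL does not (Huang et al., 2025).

Given a reference policy $\mu$ and a weight $\beta\in(0,1]$, we consider the objective

$$
J(\pi):=\mathbb E_\pi\Big[\sum_{h=1}^H r_h\Big]-\beta\,\mathbb E_\mu\big[f(w^\pi)\big],\tag{1}
$$

where $w^\pi$ is the likelihood ratio of the whole trajectory under $\pi$ and $\mu$. For KL, the regret in this objective can be logarithmic in the number of episodes $K$ (H. Zhao et al., 2025). Wu et al. (2026) extended this to other divergences in one-step problems, under a condition that excludes χ². Two questions remain. What is the optimal regret for χ²? Are fast rates possible beyond KL when the dynamics are stochastic and unknown?

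The main obstacle is that the penalty in (1) does not generally split into a sum of per-step costs. There is then no soft Bellman equation on the original states, and every Markov policy can be suboptimal. Moreover, a χ²-optimal policy can give an action probability zero, so it need not generate the data required to check that decision.

We address the first obstacle with one extra scalar state (Section 2.1). The second changes the rate itself. With $\kappa(w):=wf''(w)$, all our bounds are expressed through

$$
\mathrm{Rate}(D):=\sup_{0<\omega\le1}\min\Big\{\sqrt{DK\omega},\ \frac{D}{\beta\kappa(\omega)}\Big\},\tag{2}
$$

where $D$ measures the complexity of the problem. For $K\ge D/\beta^2$, it takes the following values.

| Divergence | $\kappa(w)$ | $\mathrm{Rate}(D)$ |
|---|---|---|
| KL, $f=w\log w-w+1$ | $1$ | $D/\beta$ |
| χ², $f=(w-1)^2/2$ | $w$ | $D^{2/3}(K/\beta)^{1/3}$ |
| Power, $\alpha\in(1,2]$ | $w^{\alpha-1}$ | $(D^\alpha K^{\alpha-1}/\beta)^{1/(2\alpha-1)}$ |
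| $\gamma\,\mathrm{KL}+(1-\gamma)\chi^2$ | $\gamma+(1-\gamma)w$ | $\asymp\min\{D/(\beta\gamma),\,D^{2/3}(K/\beta)^{1/3}\}$ |

Our contributions are as follows.

1. We prove that optimistic estimates whose squared residuals sum to $D$ give regret at most $2\,\mathrm{Rate}(D)$. This yields fast rates for model classes of bounded eluder dimension. (Section 3)
2. For tabular MDPs with values in $[0,1]$, we give a polynomial-time algorithm with regret $\widetilde O(\mathrm{Rate}(SA)+HS^2A)$. The horizon enters the leading term only through logarithms. (Section 4)
3. We prove a lower bound that matches this leading term. In particular, the minimax exponent of $K$ for χ² is $1/3$. (Sections 4 and 4.1)

### 1.1 Related Works

**KL regularization.** Tiapkin et al. (2023) proved fast sample complexity bounds for regularized MDPs, and Liu (2026) studies sharp sample complexity for KL. H. Zhao et al. (2025) obtained logarithmic regret by bounding suboptimality with squared optimistic errors. Our Theorem 3 extends that argument beyond KL. Their bound multiplies $1/\beta$ by an eluder dimension and a log-covering number, each of order at least $SA$ in tabular problems. Ji et al. (2026) give near-optimal bounds for multi-armed bandits.

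**Other divergences.** The closest work is Wu et al. (2026), who prove logarithmic regret in the one-step setting when $0$ is outside the domain of $f'$. Huang et al. (2025) and Q. Zhao et al. (2025) analyze offline learning, where exploration has no cost. Per-step regularizers (Geist et al., 2019) admit Markov optimal policies, but beyond KL they define a different objective. To our knowledge, neither the χ² rate nor a fast regret bound for (1) beyond KL in stochastic MDPs was known.

**Techniques.** Ben-Tal and Teboulle (2007) developed the duality between $f$-divergences and optimized certainty equivalents (OCEs). Removing history dependence with a scalar state whose dynamics are known is due to Bäuerle and Ott (2011) for CVaR. K. Wang et al. (2024) extended it to OCEs and combined it with a reduction to optimistic oracles. We use both devices, with a different state and oracle. The martingale in our optimality certificate acts as an information-relaxation penalty (Brown et al., 2010). Our trajectory bonus has the form used for combinatorial bandits by Combes et al. (2015), and its analysis adapts total-variance arguments (Azar et al., 2017; Zhang et al., 2021).

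## 2 Preliminaries

The MDP has a countable state space, $A$ actions, horizon $H$, an unknown time-homogeneous kernel $P$, and a known reward $r(s,a)\in[0,1]$. We assume that from every state, no policy collects expected reward above $1$ in $H$ steps. Time-dependent dynamics are covered by putting $h$ in the state. Unknown Bernoulli rewards are covered by transitions to a rewarding state.

The reference policy $\mu$ is known and Markov, and it has full support. For a history-dependent policy $\pi$, let

$$
w_1=1,\qquad w_{h+1}=w_h\,\frac{\pi_h(a_h\mid s_1,a_1,\dots,s_h)}{\mu_h(a_h\mid s_h)},\qquad w^\pi=w_{H+1}.
$$

These ratios are defined on every state-action sequence and do not involve $P$. Under any kernel, $(w_h)$ is a martingale when actions follow $\mu$, and $\mathbb E_\pi F=\mathbb E_\mu[w^\pi F]$. We write $R=\sum_h r_h$.

In round $k=1,\dots,K$, the learner sees an arbitrary initial state, commits to a policy $\pi^k$, and observes one trajectory. With $J$ evaluated at that round's initial state, define

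$$
\Delta(\pi):=\max_{\pi'}J(\pi')-J(\pi),\qquad \mathrm{Reg}(K):=\sum_{k=1}^K\Delta(\pi^k).
$$

**Assumption 1.** The function $f$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $f''>0$ and $1/f''$ concave. It is normalized by $f(1)=f'(1)=0$ and $f''(1)=1$.

This is the class of Latała and Oleszkiewicz (2000), and we assume it throughout. Let $I=\{x\ge0:f'(x)>-\infty\}$ and

$$
B(w\|x)=f(w)-f(x)-f'(x)(w-x).
$$

Appendix A proves the elementary facts (F1)–(F4) that we use. The letter $C$ denotes absolute constants that may change between lines.

### 2.1 Augmented MDP for f-Divergences

Markov policies fail even with one state. Take χ², $\beta=1$, $H=2$, uniform $\mu$, and two actions with rewards $0$ and $1/2$. The unique optimal ratio is $1/2+R$. At step two, the optimal policy takes the rewarding action with probability $2/3$ if $r_1=0$, and with probability $3/5$ otherwise.

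We therefore add the running ratio $x$ to the state. At $(s,x)$, the agent chooses next ratios $(u_a)$ whose $\mu$-average is $x$. We work with *marginal* values, which measure the worth of one more unit of ratio. Call $q=(q_h)_{h\le H}$ **regular** if it is bounded and each map $u\mapsto q_h(s,a,u)-\beta f'(u)$ is continuous and strictly decreasing on $I$.

**Lemma 1 (Water-filling).** Let $q$ be regular. For each $h$, $s$ and $x\in I$, there are a budget $b$ and ratios $u_a\in I$ such that

$$
\sum_a\mu_h(a\mid s)u_a=x,\qquad g_a:=b-q_h(s,a,u_a)+\beta f'(u_a)\ge0,\qquad u_ag_a=0.
$$

The budget can be chosen continuous and strictly decreasing in $x$, with $v_h(s,x):=b+\beta f'(x)$ lying between the smallest and largest of the numbers $q_h(s,a,u_a)$. If $q_h$ takes values in an interval of length $c$, then $g_a\le c$ and $|\beta f'(u_a)-\beta f'(x)|\le c$.

The proof is in Appendix A. Let $\pi^q$ start from $x_1=1$, play $a$ with probability $\mu_h(a\mid s_h)u_a/x_h$, and set $x_{h+1}=u_{a_h}$. If $x_h=0$, it follows $\mu$. Its final ratio is $x:=x_{H+1}$.

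Set $v_{H+1}\equiv0$ and write $Pv(s,a,u)=\sum_{s'}P(s'\mid s,a)v(s',u)$. Along any state-action sequence, abbreviate $v_h=v_h(s_h,x_h)$, $q_h=q_h(s_h,a_h,x_{h+1})$ and $g_h=g_{a_h}$. Define the total slack, noise and residual by

$$
G=\sum_hg_h,\qquad M=\sum_h\big[v_{h+1}-Pv_{h+1}(s_h,a_h,x_{h+1})\big],\qquad e=\sum_h\big[q_h-r_h-Pv_{h+1}(s_h,a_h,x_{h+1})\big].
$$

**Theorem 2.** For every regular $q$ and every policy $\pi$ with final ratio $w$,

$$
J(\pi)-J(\pi^q)=\mathbb E_\mu\big[(x-w)e-wG-\beta B(w\|x)\big].\tag{3}
$$

The recursion $q_h^\star=r+Pv^\star_{h+1}$ defines a regular $q^\star$, with $q^\star,v^\star\in[0,1]$. The policy $\pi^\star:=\pi^{q^\star}$ is optimal among all history-dependent policies.

*Proof.* We have $g_h=v_h-q_h+\beta f'(x_{h+1})-\beta f'(x_h)$. Summing over $h$ gives the pathwise identity

$$
R+e=v_1+\beta f'(x)+M-G.\tag{4}
$$

If $g_h>0$, then $x_{h+1}=0$ and hence $x=0$. Thus $xG=0$. Also $\mathbb E_\pi M=0$ for every policy, and $\mathbb E_\mu w=\mathbb E_\mu x=1$. Substituting (4) into (1) proves (3).

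Regularity of $q^\star$ follows from Lemma 1 by backward induction. The same induction places $q^\star$ and $v^\star$ between zero and the unregularized optimal values, which are at most one. For $q^\star$ we have $e=0$, so the right side of (3) is nonpositive. ∎

**Remark: the budget.** Along $\pi^\star$, the budgets satisfy $\mathbb E[b_{h+1}\mid s_h,x_h,a_h]=b_h-r_h$. With deterministic dynamics, this is the OCE budget update. With stochastic dynamics, the budget must be divided among next states, and the ratio $x_{h+1}$ determines how.

## 3 Meta-Algorithm with Optimistic Marginal Values

Identity (3) says that $\pi^q$ is exactly optimal in the true MDP when the return is $R+e$. It is therefore enough to keep $e$ nonnegative and small on the learner's own trajectories.

**Definition 1 (Optimistic oracle).** In each round $k$, the oracle outputs a regular $q^k$, with residual $e^k$ and policy $\pi^k=\pi^{q^k}$. It has complexity $D$ if:

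1. (Optimism) $e^k\ge0$ on every trajectory, for all $k$.
2. (Squared error) $\sum_k\mathbb E_{\pi^k}[(e^k)^2]\le D$.

> **Algorithm 1.** In each round, obtain $q^k$ from the oracle, run $\pi^{q^k}$ from the augmented state $(s_1,1)$, and return the trajectory to the oracle.

**Theorem 3.** If the oracle has complexity $D$, Algorithm 1 satisfies $\mathrm{Reg}(K)\le2\,\mathrm{Rate}(D)$.

This statement is deterministic, and it needs no quantitative lower bound on $\mu$.

### 3.1 Bounds for general model classes

Suppose $P$ lies in a known finite class $\mathcal P$. Let $d\ge1$ bound the eluder dimension, at scale $K^{-1/2}$, of the functions

$$
(s,a)\mapsto\mathrm{TV}(Q(s,a),P(s,a)),\qquad Q\in\mathcal P.
$$

For a confidence level $\delta\in(0,1)$, let $\mathcal P_k$ contain the models whose log-likelihood on past data is within $L_0=\log(3|\mathcal P|/\delta)$ of the maximum. The oracle computes

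$$
q^k_h(s,a,u)=r(s,a)+\max_{Q\in\mathcal P_k}Qv^k_{h+1}(s,a,u).
$$

**Theorem 4.** With probability at least $1-\delta$, Algorithm 1 with this oracle has regret at most $2\,\mathrm{Rate}(CH^4dL_0\log 2K)$.

For χ², this is $\widetilde O((H^4d\log|\mathcal P|)^{2/3}(K/\beta)^{1/3})$, regardless of the number of states. The proof is in Appendix B.

### 3.2 Proof for Main Reduction (Theorem 3)

Let $\Gamma(w,e)=\min\{e,\ e^2/(\beta\kappa(w))\}$ for $w>0$ and $e\ge0$, and let $\Gamma(0,e)=0$.

**Lemma 5.**

(a) Let $a\ge c\ge0$ and $e\ge0$, and let $B$ be either $B(a\|c)$ or $B(c\|a)$. Then $(a-c)e\le\frac\beta2B+a\,\Gamma(a,e)$.

(b) If $e^k\ge0$ and $\sum_k\mathbb E_{\pi^k}[(e^k)^2]\le D$, then $\sum_k\mathbb E_{\pi^k}\Gamma(w^{\pi^k},e^k)\le2\,\mathrm{Rate}(D)$.

*Proof.* (a) Clearly $(a-c)e\le ae$. For $a>0$, AM–GM and (F3) also give

$$
(a-c)e\le\frac\beta4f''(a)(a-c)^2+\frac{e^2}{\beta f''(a)}\le\frac\beta2B+\frac{ae^2}{\beta\kappa(a)}.
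$$

(b) If $K\beta^2\le D$, then $\mathrm{Rate}(D)=\sqrt{DK}$ and Cauchy–Schwarz suffices. Otherwise, since $\kappa$ is nondecreasing, the two terms in (2) are equal at some $\omega\in(0,1)$, and their common value is $\mathrm{Rate}(D)$.

Every policy satisfies $\mathbb P_\pi(w^\pi\le\omega)=\mathbb E_\mu[w^\pi\mathbf 1\{w^\pi\le\omega\}]\le\omega$. On this event we use $\Gamma\le e$, which contributes at most $\sqrt{DK\omega}$ by Cauchy–Schwarz. The complement contributes at most $D/(\beta\kappa(\omega))$. ∎

*Proof of Theorem 3.* Apply (3) with $q=q^k$ and $\pi=\pi^\star$. Since $e^k\ge0$ and $G\ge0$, Lemma 5(a) gives

$$
\Delta(\pi^k)\le\mathbb E_\mu\big[(x-w)_+e^k-\beta B(w\|x)\big]\le\mathbb E_{\pi^k}\Gamma(x,e^k).
$$

Sum over $k$ and apply Lemma 5(b). ∎

## 4 Minimax Regret in Tabular MDPs

Now suppose there are $S$ states. Definition 1 asks for optimism against the learner's own value estimates, and a uniform confidence bound for these costs an extra factor $S$ in $D$. We avoid this cost by using (4) in the other direction: we apply it with the fixed function $q^\star$ inside the *empirical* MDP.

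Let $\iota=\log(3SAHK/\delta)$, and let $\mu_{\min}$ be the smallest reference probability. Let $W\ge2$ be the smallest power of two with $\beta f'(W)\ge H$ or $W\ge\mu_{\min}^{-H}$. Let $\Pi_W$ be the set of policies whose ratio is at most $W$ on every sequence.

> **Algorithm 2.** In round $k$:
>
> 1. Compute the visit counts $n(s,a)$ and the empirical kernel $\widehat P$, which is arbitrary where $n=0$. Let $\nu(s,a)$ be $1/(n(s,a)+1)$ rounded up to a multiple of $1/(KH)$.
> 2. For each trajectory, define
> $$z=\sum_h\nu(s_h,a_h),\qquad\theta=c_1\iota\sqrt{\min\{1,z\}},\qquad\zeta=\min\{1,S\iota z\}.$$
> 3. Play a policy $\pi^k\in\Pi_W$ that maximizes, to within $1/K$,
> $$\widehat J(\pi)=\widehat{\mathbb E}_\pi[R+\theta+c_2H\zeta]-\beta\,\widehat{\mathbb E}_\mu[f(w^\pi)].$$

Here $c_1,c_2$ are absolute constants, and hats denote probabilities and expectations under $\widehat P$. The bonus is the same for every $f$ and $\beta$, and it uses no variance estimates.

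**Theorem 6 (Upper bound).** With probability at least $1-\delta$, Algorithm 2 satisfies

$$
\mathrm{Reg}(K)\le C\iota^3\big(\mathrm{Rate}(SA)+HS^2A\big).
$$

With $\delta=1/(2KH)$, the same bound holds in expectation.

**Theorem 7 (Lower bound).** Let $S,A\ge3$, $H\ge2$ and $\beta\le1/4$. Let $\omega\in(0,1]$ satisfy

$$
\beta|f'(\omega/2)|\le\tfrac14\qquad\text{and}\qquad K\omega\beta^2\kappa(\omega)^2\ge SA.
$$

For every learner, there is an instance with uniform $\mu$ and i.i.d. initial states on which

$$
\mathbb E\,\mathrm{Reg}(K)\ge\frac{SA}{C\beta\kappa(\omega)}.
$$

The proofs are in Appendices C and D.

**Computational complexity of Algorithm 2.** The bonus is not additive over steps, but it depends only on the running sum $z$. Dynamic programming over $(s,z,w)$ implements step 3. The number of arithmetic operations and evaluations of $f$ and $f'$ is polynomial in $S,A,H,K,\log(1/\delta)$ and $\log(1/\mu_{\min})$. See Appendix C.4.

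### 4.1 Case Study: χ², KL and the Divergences Between Them

Let $S,A\ge3$, $H\ge2$ and $K\ge SA/\beta^2$. Let $\omega_\star$ solve $K\omega\beta^2\kappa(\omega)^2=SA$, so that $\mathrm{Rate}(SA)=SA/(\beta\kappa(\omega_\star))$. Theorem 7 gives a lower bound of order $\mathrm{Rate}(SA)$ in each of the following cases.

- **χ² and powers.** Take $\omega=\omega_\star$ and $\beta\le(\alpha-1)/4$. Here $|f'|\le1/(\alpha-1)$ on $[0,1]$.
- **KL.** Take $\omega=1$ and $\beta\le1/4$.
- **Mixtures.** Take $\omega=\max\{\omega_\star,\gamma\}$ and $\beta\le1/8$. Here $|f'(\omega/2)|\le2$ and $\kappa(\omega)\le2\kappa(\omega_\star)$.
- **Any $f$ in Assumption 1.** Take $\omega=\omega_\star\ge1/K$ and $\beta\le1/(4\log2K)$, and use (F1).

**Corollary 8.** For χ² with $\beta\le1/4$ and $K\ge\max\{SA/\beta^2,\ \beta H^3S^4A\}$, the minimax expected regret is

$$
\widetilde\Theta\big((SA)^{2/3}(K/\beta)^{1/3}\big).
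$$

For KL with $\beta\le1/(HS)$ and $K\ge SA/\beta^2$, it is $\widetilde\Theta(SA/\beta)$.

The two rates differ because of actions with a small optimal ratio $\omega$. Under χ², a reward change of order $\beta\omega$ doubles this ratio, while the action is sampled only at a rate of order $\omega$. Under KL, doubling the ratio takes a reward change of order $\beta$, however small $\omega$ is.

## 5 Conclusion

We determined the leading-order minimax regret of regularized RL for a family of divergences running from KL to χ². The rate is governed by $wf''(w)$ near zero, and it is attainable in polynomial time in tabular MDPs. At this order, stochastic multi-step problems are no harder than contextual bandits, up to logarithms.

We do not know whether the term $HS^2A$ is necessary, and for KL it dominates when $\beta>1/(HS)$. Our lower bound requires $K\ge SA/\beta^2$. The Hellinger, Jensen–Shannon and forward KL divergences fall outside Assumption 1.

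# Appendices

## A Primer on the Divergence Class

**(F1)** *The function $f''$ is nonincreasing, $\kappa$ is nondecreasing, and $\log w\le f'(w)\le w-1$.*

A positive concave function on $(0,\infty)$ is nondecreasing, and its ratio to $w$ is nonincreasing. Apply this to $1/f''$. It follows that $f''(w)$ lies between $1$ and $1/w$, and we integrate from $1$.

**(F2)** *The function $B$ is jointly convex, and $\phi(x)=xf'(x)-f(x)$ is convex.*

The first claim is known (Bauschke and Borwein, 2001). To verify it, write

$$
B(w\|x)=\int_0^1(1-t)\frac{(w-x)^2}{(1/f'')(x+t(w-x))}\,dt,
$$

and note that $a^2/c$ is jointly convex and nonincreasing in $c>0$. The second claim holds because $\phi'=\kappa$. Both extend to the boundary by continuity.

**(F3)** *If $a\ge c\ge0$ and $a>0$, both $B(a\|c)$ and $B(c\|a)$ are at least $f''(a)(a-c)^2/2$.*

This follows from Taylor's formula and (F1).

**(F4)** *For the same $a$ and $c$, we have $B(c\|a)\le(a-c)\kappa(a)$ and $\kappa(a)\le1+f'(a)_+$.*

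The first bound follows from $B(c\|a)=\int_c^a(t-c)f''(t)\,dt$. For $a\le1$ we have $\kappa(a)\le1$. For $a\ge1$ we have $(a-1)f''(a)\le f'(a)$ and $f''(a)\le1$.

**Proof of Lemma 1.** Let $m_a(u)=q_h(s,a,u)-\beta f'(u)$, with $m_a(0)=+\infty$ if $0\notin I$. By (F1), $m_a(u)\to-\infty$ as $u\to\infty$. Define $u_a(b)=m_a^{-1}(b)$ for $b<m_a(0)$, and $u_a(b)=0$ otherwise.

On $b<\max_am_a(0)$, the function $\sum_a\mu_h(a\mid s)u_a(b)$ decreases continuously and strictly from $\infty$ to $0$. Let $b(x)$ be its inverse, and put $b(0)=\max_am_a(0)$ when $0\in I$. This gives the three displayed conditions and the monotonicity of $b$.

By definition,

$$
v_h(s,x)-q_h(s,a,u_a)=g_a+\beta f'(x)-\beta f'(u_a).
$$

Some action has $u_a\le x$, and for it the right side is nonnegative. If $x>0$, some action has $u_a\ge x$ and hence $g_a=0$, and for it the right side is nonpositive. If $x=0$, the right side vanishes at a maximizer of $m_a(0)$. This proves the range of $v_h$.

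The left side therefore has absolute value at most $c$. If $u_a>0$, then $g_a=0$. If $u_a=0$, both $g_a$ and $\beta f'(x)-\beta f'(u_a)$ are nonnegative. The last two claims follow in either case. ∎

## B Proof for General Model Classes (Theorem 4)

Write $\mathrm{Hel}^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$. For adapted variables $X_k\in[0,1]$, with probability at least $1-\delta'$,

$$
\sum_k\mathbb E[X_k\mid\text{past}]\le2\sum_kX_k+2\log(1/\delta').\tag{5}
$$

This follows from $e^{-t}\le1-t/2$ on $[0,1]$ and Markov's inequality.

For each $Q\in\mathcal P$, the products over observed transitions of $Q/P$ and of $\sqrt{Q/P}\exp(\mathrm{Hel}^2(Q,P)/2)$ are nonnegative supermartingales. By Ville's inequality, with probability at least $1-2\delta/3$, we have $P\in\mathcal P_k$ for all $k$, and every $Q\in\mathcal P_k$ satisfies

$$
\sum_{\text{past visits}}\mathrm{TV}(Q,P)^2\le\sum_{\text{past visits}}\mathrm{Hel}^2(Q,P)\le3L_0.
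$$

By Lemma 1 and backward induction, $q^k$ is regular and takes values in $[0,H]$. Let $t_{k,h}=\max_{Q\in\mathcal P_k}\mathrm{TV}(Q,P)(s_h,a_h)$. Then $0\le e^k\le H\sum_ht_{k,h}$, so $(e^k)^2\le H^3\sum_ht_{k,h}^2$.

We use the eluder counting bound (Russo and Van Roy, 2013, in the form of Jin et al., 2021). Suppose that functions $\varphi_k$ in the class and points $y_k$ satisfy $\sum_{j<k}\varphi_k(y_j)^2\le L$ for all $k$. Then for every $\varepsilon\ge K^{-1/2}$, at most $C(L/\varepsilon^2+1)d$ indices have $\varphi_k(y_k)>\varepsilon$.

Apply this for each fixed $h$ and integrate against $2\varepsilon\,d\varepsilon$. Along the observed trajectories, this gives $\sum_kt_{k,h}^2\le CdL_0\log2K$. Now apply (5) to $X_k=H^{-1}\sum_ht_{k,h}^2$ with $\delta'=\delta/3$. Definition 1 then holds with $D=CH^4dL_0\log2K$, and Theorem 3 applies. ∎

## C Proofs for the Tabular Algorithm (Theorem 6)

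In this appendix, $x_h,v_h,q_h,g_h,G$ and $M$ are computed from $q^\star$. They are functions of the trajectory, whichever policy generates it. Lemma 1 gives $|\beta f'(x_h)|\le H$ and $G\le H$. Since also $x\le\mu_{\min}^{-H}$, we have $\pi^\star\in\Pi_W$. By (F1), (F4) and the minimality of $W$,

$$
\beta f'(W)\le\beta f'(W/2)+\beta\kappa(W/2)\le3H.
$$

Let $\sigma_h^2(s,a,u)$ be the variance of $v^\star_{h+1}(s',u)$ under $s'\sim P(s,a)$. Write $\sigma_h=\sigma_h(s_h,a_h,x_{h+1})$ and $V=\sum_h\sigma_h^2$.

### C.1 Concentration and change of measure

With probability at least $1-\delta/2$, the following hold in all rounds, for all $s,a,h$ and all $u$ with $|\beta f'(u)|\le H$:

$$
\mathrm{Hel}^2(P(s,a),\widehat P(s,a))\le CS\iota\,\nu(s,a),\tag{6}
$$

$$
|(\widehat P-P)v^\star_{h+1}(s,a,u)|\le C\sigma_h(s,a,u)\sqrt{\iota\nu(s,a)}+C\iota\nu(s,a).\tag{7}
$$

Both are trivial when $n=0$. Otherwise, apply Bernstein's inequality to the first $n$ samples from $(s,a)$, with a union bound over $n\le KH$. For (6), apply it to each coordinate and use $(\sqrt{\hat p}-\sqrt p)^2\le\min\{|\hat p-p|,(\hat p-p)^2/p\}$.

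For (7), note that $v^\star_{h+1}(s',u)$ is the difference of $\beta f'(u)$ and $\beta f'(u)-v^\star_{h+1}(s',u)$. Both are nondecreasing in $u$, with ranges of length at most $2H+1$. The vectors $v^\star_{h+1}(\cdot,u)$ therefore have a fixed sup-norm net of radius $1/(KH)\le\nu$ and size $O(SKH^2)$. A union bound over this net suffices, since standard deviation is $1$-Lipschitz in the sup norm.

We work on this event from now on.

**Lemma 9.** For every policy $\pi$ and every trajectory function $F\in[0,1]$,

$$
\max\big\{\mathbb E_\pi F-2\widehat{\mathbb E}_\pi F,\ \widehat{\mathbb E}_\pi F-2\mathbb E_\pi F\big\}\le C\min\big\{\mathbb E_\pi\zeta,\ \widehat{\mathbb E}_\pi\zeta\big\}.
$$

*Proof.* Let $\mathbb Q,\mathbb Q'$ be the true and empirical trajectory laws of $\pi$, in either order. Since $p\le2p'+2(\sqrt p-\sqrt{p'})^2$, it suffices to show $\mathrm{Hel}^2(\mathbb Q,\mathbb Q')\le C\,\mathbb E_{\mathbb Q}\zeta$.

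We use Hellinger subadditivity (Jayram, 2009; Foster et al., 2024). It states that the squared Hellinger distance between two laws on sequences is at most an absolute constant times the expected sum of the one-step conditional squared distances. The expectation may be taken under either law.

Let $T$ be the first $h$ with $S\iota\sum_{i\le h}\nu(s_i,a_i)\ge1$, or $\infty$ if there is none. Let $\mathbb M$ use the transitions of $\mathbb Q'$ at steps $h<T$ and those of $\mathbb Q$ afterwards. Subadditivity and (6) give $\mathrm{Hel}^2(\mathbb Q,\mathbb M)\le C\,\mathbb E_{\mathbb Q}\zeta$. The laws $\mathbb M$ and $\mathbb Q'$ agree on $\{T=\infty\}$, so

$$
\mathrm{Hel}^2(\mathbb M,\mathbb Q')\le2\,\mathbb M(T<\infty)\le4\,\mathbb Q(T<\infty)+4\,\mathrm{Hel}^2(\mathbb Q,\mathbb M).
$$

Finally, $\mathbb Q(T<\infty)\le\mathbb E_{\mathbb Q}\zeta$. The triangle inequality completes the proof. ∎

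### C.2 Total variance of the marginal values

A policy can accumulate large variance only by incurring regret.

**Lemma 10.** Every policy satisfies $\mathbb P_\pi(V>16\iota)\le\Delta(\pi)+1/K$.

*Proof.* Let $\mathcal F_h$ be the history through $s_h$, and let $B_h=B(w_h\|x_h)$. On $\{w_h>0\}$, define

$$
\ell_h=\mathbb E_\pi[g_h\mid\mathcal F_h]+\frac{\beta}{w_h}\mathbb E_\mu[B_{h+1}-B_h\mid\mathcal F_h].
$$

Under $\mu$, the pair $(w_h,x_h)$ is a martingale, so $B_h$ is a submartingale by (F2). Thus $\ell_h\ge0$, and (3) gives $\mathbb E_\pi\sum_h\ell_h\le\Delta(\pi)$.

We have $B(w\|x)=f(w)+\phi(x)-wf'(x)$, where $f$ and $\phi$ are convex. Jensen's inequality therefore gives

$$
\ell_h\ge\mathbb E_\pi[g_h-\beta f'(x_{h+1})+\beta f'(x_h)\mid\mathcal F_h]=\mathbb E_\pi[v_h-q_h\mid\mathcal F_h].
$$

Given $\mathcal F_h$ and $a_h$, the variable $v_{h+1}$ has mean $q_h-r_h$ and variance $\sigma_h^2$. Using $(q_h-r_h)^2\ge v_h^2+2v_h(q_h-r_h-v_h)$ and $v_h\in[0,1]$, we obtain

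$$
\mathbb E_\pi[\sigma_h^2\mid\mathcal F_h]\le\mathbb E_\pi[v_{h+1}^2-v_h^2+2r_h\mid\mathcal F_h]+2\ell_h.
$$

Let $T$ be the first $h$ with $\sum_{i\le h}\ell_i>1$, and put $Y_h=\sigma_h^2\mathbf 1\{h<T\}$. Since $\{h<T\}\in\mathcal F_h$, telescoping gives, for every $j$,

$$
\mathbb E_\pi\Big[\sum_{h\ge j}Y_h\,\Big|\,\mathcal F_j\Big]\le1+2+2=5.
$$

Divide the episode into consecutive blocks, each ending when its sum of $Y_h$ first reaches $10$. By Markov's inequality, each block is completed with conditional probability at most $1/2$. Each block has sum at most $11$. Hence $\mathbb P_\pi(\sum_hY_h\ge11j)\le2^{-j}$.

Take $j=\lceil\log_2K\rceil$, so that $11j\le16\iota$. Finally, $\mathbb P_\pi(T\le H)\le\Delta(\pi)$ by Markov's inequality. ∎

### C.3 Regret bound

Fix a round. Write $\pi=\pi^k$, $w=w^\pi$ and $\Delta=\Delta(\pi)$, and set

$$
L=wG+\beta B(w\|x),\qquad Z=\widehat{\mathbb E}_\pi\zeta+\widehat{\mathbb E}_{\pi^\star}\zeta.
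$$

**Step 1: move the regret to the empirical MDP.** By (3), $\Delta=\mathbb E_\mu L$. If $w\ge x$, then $\beta B(w\|x)\le w\beta(f'(w)-f'(x))\le4Hw$. If $w<x$, then (F4) gives $\beta B(w\|x)\le2Hx$. Thus $0\le L\le5H(w+x)$, and in particular $\Delta\le10H$ always.

Apply Lemma 9 to $F=L/(5H(w+x))$, with $0/0=0$, under both $\pi$ and $\pi^\star$. This gives

$$
\Delta\le2\,\widehat{\mathbb E}_\mu L+CHZ.\tag{8}
$$

**Step 2: use empirical optimality.** Let $\Xi=\sum_h(\widehat P-P)v^\star_{h+1}(s_h,a_h,x_{h+1})$. Under $\widehat P$ and any policy, $M$ and $\Xi$ have the same mean. Substitute (4), with $e=0$, into $\widehat J(\pi)\ge\widehat J(\pi^\star)-1/K$. The result is

$$
\widehat{\mathbb E}_\mu L\le\widehat{\mathbb E}_\mu[(w-x)(\Xi+\theta)]+c_2H\big(\widehat{\mathbb E}_\pi\zeta-\widehat{\mathbb E}_{\pi^\star}\zeta\big)+\frac1K.\tag{9}
$$

**Step 3: dominate the noise by the bonus.** By (7) and Cauchy–Schwarz, $|\Xi|\le\min\{H,\ C\sqrt{\iota Vz}+C\iota z\}$. For a large enough absolute constant $c_1$, this implies

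$$
|\Xi|\le\theta+\tfrac1{32}\mathbf 1\{V>16\iota\}+CH\zeta.
$$

Indeed, if $\zeta=1$, we use $|\Xi|\le H$. Otherwise $z<1$ and $\iota z\le\zeta$. The square-root term is then at most $\theta$ if $V\le16\iota$. If $V>16\iota$, it is at most $\frac1{32}+CH\iota z$, by $V\le H$ and AM–GM.

Let $\Xi'$ be $\Xi$ clipped to $[-\theta,\theta]$, so that $0\le\Xi'+\theta\le2\theta$. Lemma 5(a) gives

$$
(w-x)(\Xi'+\theta)\le2\theta(w-x)_+\le\tfrac12L+w\,\Gamma(w,2\theta).
$$

Lemmas 9 and 10, applied to both $\pi$ and $\pi^\star$, bound the remainder:

$$
\widehat{\mathbb E}_\mu\big[(w+x)|\Xi-\Xi'|\big]\le\frac{\Delta}{16}+\frac1K+CHZ.
$$

**Step 4: cancel the terms under $\pi^\star$.** Insert the last two bounds into (9), rearrange, and use (8). For an absolute constant $C_0$ that does not depend on $c_2$,

$$
\Delta\le4\,\widehat{\mathbb E}_\pi\Gamma(w,2\theta)+\frac\Delta4+C_0HZ+4c_2H\big(\widehat{\mathbb E}_\pi\zeta-\widehat{\mathbb E}_{\pi^\star}\zeta\big)+\frac8K.
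$$

The choice $c_2=C_0/4$ cancels $\widehat{\mathbb E}_{\pi^\star}\zeta$. Since $\Gamma(w,2\theta)\le2c_1\iota$ and $\zeta\le1$, Lemma 9 returns the remaining expectations to the true MDP:

$$
\Delta\le C\Big(\mathbb E_\pi\Gamma(w,2\theta)+(H+\iota)\,\mathbb E_\pi\zeta+\frac1K\Big).\tag{10}
$$

**Step 5: sum over rounds.** Let $n_k(s,a)$ be the counts before round $k$. Rounding at most doubles $1/(n+1)$, and $\min\{1,t\}\le2\log(1+t)$. Using also $1+\sum_it_i\le\prod_i(1+t_i)$, the observed trajectories satisfy

$$
\sum_k\min\{1,z_k\}\le4\sum_k\sum_{s,a}\log\frac{n_{k+1}(s,a)+1}{n_k(s,a)+1}\le4SA\iota.
$$

By (5), with probability at least $1-\delta/2$, we have $\sum_k\mathbb E_{\pi^k}\min\{1,z_k\}\le CSA\iota$. Consequently,

$$
\sum_k\mathbb E_{\pi^k}[(2\theta_k)^2]\le CSA\iota^3,\qquad\sum_k\mathbb E_{\pi^k}\zeta_k\le CS^2A\iota^2.
$$

Sum (10) and apply Lemma 5(b). Definition (2) gives $\mathrm{Rate}(cD)\le c\,\mathrm{Rate}(D)$ for $c\ge1$, which proves the high-probability bound. The bound in expectation follows from $\Delta\le10H$. ∎

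### C.4 Planning in polynomial time

For $w\in[0,W]$, define $U_{H+1}(s,z,w)=w(\theta(z)+c_2H\zeta(z))-\beta f(w)$ and

$$
U_h(s,z,w)=\max_{\substack{u\in[0,W]^A\\ \sum_a\mu_h(a\mid s)u_a=w}}\ \sum_a\mu_h(a\mid s)\Big[u_ar(s,a)+\sum_{s'}\widehat P(s'\mid s,a)\,U_{h+1}\big(s',z+\nu(s,a),u_a\big)\Big].
$$

Then $\max_{\Pi_W}\widehat J=U_1(s_1,0,1)$. The variable $z$ takes at most $KH^2+1$ values.

The backup preserves concavity in $w$ and increases the Lipschitz constant by at most one. To see the latter, move a feasible $u$ for $w$ coordinatewise monotonically to a feasible $u'$ for $w'$. Then $\sum_a\mu_h(a\mid s)|u_a-u_a'|=|w-w'|$.

Fix $\rho\in(0,1)$, and use the grid consisting of $W$ and the points $(1+\rho)^i-1<W$. It has $O(\rho^{-1}\log(1+W))$ points, and the cell containing $w$ has width at most $\rho(1+w)$. Let $\widetilde U$ be obtained by linear interpolation on this grid, at the terminal step and after each backup.

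By (F1), the interpolant of $\beta f$ has slopes in $[\log\rho-1,\ 3H]$. Hence all interpolants and their backups are $\Lambda$-Lipschitz, with $\Lambda=C(H+\iota+\log(1/\rho))$. Each interpolation after a backup therefore loses at most $\Lambda\rho(1+w)$. The same holds at the terminal step, where the error on a cell $[c,a]$ is at most $\beta B(c\|a)\le4H(a-c)$ by (F4).

The ratio has mean one under $\mu$, so

$$
\widetilde U_1(s_1,0,1)\ge U_1(s_1,0,1)-2(H+1)\Lambda\rho.
$$

Interpolants of concave functions lie below them. The policy that solves the backup with $\widetilde U_{h+1}$ at its current ratio thus has value at least $\widetilde U_1(s_1,0,1)$. An inverse-polynomial $\rho$ makes the loss at most $1/K$.

Each backup is a separable concave piecewise-linear allocation problem, which is solved by sorting slopes. Since $\log W=O(1+H\log(1/\mu_{\min}))$, the total work is polynomial. ∎

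## D Proof for the Lower Bound (Theorem 7)

Write $N=SA$, $\lambda=\beta\kappa(\omega)$ and $c=1/360$.

**Instances.** There are $S-2$ contexts, a winning state and an absorbing sink. The winning state pays one and leads to the sink. All other rewards are zero. Each round starts at a uniformly random context.

In each context, form $m=\lfloor A/3\rfloor\ge A/5$ disjoint pairs of actions. There are $N'=(S-2)m\ge N/15$ pairs in total, and an instance is specified by one bit per pair. The bit determines which member has target ratio $x=\omega$ and which has $x=\omega/2$. Every unpaired action has target ratio

$$
x=\frac{A-3m\omega/2}{A-2m}\in[1,3],
$$

so the targets average to one.

An action with target $x$ leads to the winning state with probability $\frac12+\beta f'(x)$, and to the sink otherwise. This probability lies in $[\frac14,\frac12]$ for paired actions. For unpaired actions, it lies in $[\frac12,1]$ by (F1) and does not depend on the bits.

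By Jensen's inequality, departing from $\mu$ after the first step can only increase the penalty. Hence a policy with first-step ratios $w_a=A\pi(a\mid s)$ satisfies

$$
\Delta(\pi)\ge\frac\beta A\sum_aB(w_a\|x_a).\tag{11}
$$

Suppose that the learner's expected regret is at most $cN/\lambda$ on every instance, since otherwise we are done. Let $K'=\lceil cN/(\omega\lambda^2)\rceil\le K$.

**Low regret limits sampling.** For $x\le\omega$ and $w\ge2\omega$, monotonicity of $\kappa$ gives

$$
B(w\|x)\ge(w-2\omega)\big(f'(2\omega)-f'(\omega)\big)\ge(w-2\omega)\,\kappa(\omega)\log2.
$$

Thus $w_a\le2\omega+2\beta B(w_a\|x_a)/\lambda$ for every paired action. By (11), the expected number of paired plays in the first $K'-1$ rounds is at most

$$
2\omega(K'-1)+\frac{2cN}{\lambda^2}\le\frac{4cN}{\lambda^2}.
$$

**The bits remain uncertain.** The two winning probabilities in a pair differ by $\beta\int_{\omega/2}^{\omega}\kappa(t)\,dt/t\le\lambda\log2$. Their Bernoulli KL divergence is therefore at most $3\lambda^2$ in either direction.

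Consider the law of the first $K'-1$ rounds. By the chain rule, the KL divergence caused by flipping one bit, averaged over the $N'$ bits, is at most $12cN/N'\le1/2$. By Pinsker's and Jensen's inequalities, the average total variation is at most $1/2$. Under a uniform prior, any guess of a bit from these rounds is thus wrong with probability at least $1/4$, on average over the bits.

**Uncertainty costs regret.** In round $k\le K'$, guess each bit by testing whether $w_a>3\omega/4$. Here $a$ is the first member of the pair, and $w_a$ is the ratio that the learner would use in that context. By (F1) and (F3), a wrong guess implies

$$
\beta B(w_a\|x_a)\ge\frac{\beta f''(\omega)}{2}\Big(\frac\omega4\Big)^2=\frac{\omega\lambda}{32}.
$$

The context is uniform and independent of the past. By (11), the regret averaged over the prior is therefore at least

$$
K'\cdot\frac{N'}{(S-2)A}\cdot\frac14\cdot\frac{\omega\lambda}{32}\ \ge\ \frac{K'\omega\lambda}{640}\ \ge\ \frac{c}{640}\cdot\frac{SA}{\beta\kappa(\omega)}.
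$$

Some instance has at least this expected regret. ∎
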